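# The Limits of Nested Masking in Conformal Prediction with Missing Values

Claude

*Autonomous unpublished manuscript*

**Abstract.** Missing data augmentation aims at prediction intervals that cover the response for each pattern of missing covariates. Zaffran et al. (2023) conjectured that its nested version, CP-MDA-Nested, reaches the nominal level $1-\alpha$. The best known guarantee is $1-2\alpha$. We disprove the conjecture and compute the exact worst-case miscoverage for every calibration size: it lies strictly below $2\alpha$ and converges to it. The same worst case arises with the *true* conditional quantiles, in a linear model with Gaussian covariates and symmetric noise, where marginal coverage also fails. We then explain why simulations suggested otherwise. In the Gaussian linear model with centred affine predictors, the algorithm is valid at every level $\alpha\le0.1$, for every calibration size, dimension, covariance and distribution of the patterns. The proof uses isoperimetry on the sphere, and shows that averages of one-sided elliptical p-values need no correction for dependence. Finally, for symmetric log-concave data, the factor two shrinks to one as $\alpha\to0$.

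## 1 Introduction

A prediction that informs a medical decision should come with a reliable statement of its uncertainty, even when the patient's record is incomplete. Conformal Prediction (CP; Vovk et al., 2005) gives such statements on average over patients. With missing covariates, Zaffran et al. (2023) ask for more: for every missing pattern, or mask, $m$,

$$\operatorname{err}(m):=\mathbb P\big(Y\notin\widehat C_\alpha(X,m)\mid M=m\big)\le\alpha. \tag{1}$$

They call this mask-conditional-validity (MCV) and propose two algorithms based on Missing Data Augmentation (MDA).

CP-MDA-Exact satisfies (1), but it keeps only the calibration points that observe every covariate of the test point. In high dimension there may be none. CP-MDA-Nested keeps all calibration points. Zaffran et al. (2023, Theorem 5.3) prove (1) for a modification of it, under a stochastic domination assumption, and conjecture that the modification is unnecessary. Zaffran et al. (2024, Theorem 4.3) later obtained $\operatorname{err}(m)\le2\alpha$. Subsequent work develops other calibration schemes, based on reweighting (Fan et al., 2025) or pooling (Moayedikia, 2026). To our knowledge, the gap between $\alpha$ and $2\alpha$ has remained open.

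### Contributions

Section 2 fixes the setting. Section 3 improves the bound $2\alpha$ to an explicit quantity $W_{n,k}$.

Our main contribution is that $W_{n,k}$ cannot be improved (Section 4). A first example meets all the assumptions of the conjecture. A second uses the equicorrelated design of the original experiments, together with Bayes-optimal quantile regressors. Better training therefore does not remove the problem.

We then identify when the conjectured conclusion is right. It holds in the Gaussian linear model and, up to an exponentially small term, for elliptical data (Section 5). It holds to first order in $\alpha$ for symmetric log-concave data (Section 6).

## 2 Background

**Missing values.** An observation is $(X,M,Y)\in\mathbb R^d\times\{0,1\}^d\times\mathbb R$, with $d\ge2$ and $M_j=1$ when $X_j$ is missing. We write $X_{\mathrm{obs}(t)}$ for the covariates left visible by a mask $t$. We condition on the proper training set, on which the imputation and the regressors are fitted.

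**Assumption 1.** The $n$ calibration points and the test point are i.i.d., and $M$ is independent of $(X,Y)$.

The second part combines two assumptions of Zaffran et al. (2023): values are Missing Completely At Random, and $Y$ is independent of $M$ given $X$. Assumption 1 holds throughout. The conjecture also involves their Assumption A4.

**Assumption 2** (Stochastic domination). If the mask $t'$ hides every covariate that $t$ hides, then for $\delta\le1/2$ the interval between the conditional quantiles of $Y$ of orders $\delta/2$ and $1-\delta/2$ given $X_{\mathrm{obs}(t)}$ is contained in the corresponding interval given $X_{\mathrm{obs}(t')}$.

**Nested masking.** Imputation followed by quantile regression gives, for each mask $t$, two functions $\hat q^{\rm low}_t$ and $\hat q^{\rm upp}_t$ of $x_{\mathrm{obs}(t)}$. They are arbitrary, since the regressor is arbitrary and receives the mask. The score (Romano et al., 2019) is

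$$s_t(x,y)=\max\{\hat q^{\rm low}_t(x)-y,\ y-\hat q^{\rm upp}_t(x)\}.$$

Let $\alpha\le1/2$ and $k=\lfloor\alpha(n+1)\rfloor$. We assume $k\ge1$, since otherwise the output is $\mathbb R$.

> **CP-MDA-Nested**, at a test point $(x,m)$.
> 1. For $i\le n$, set $T_i=\max(M^{(i)},m)$ and $S_i=s_{T_i}(X^{(i)},Y^{(i)})$.
> 2. The lower endpoint is the $k$-th smallest of the numbers $\hat q^{\rm low}_{T_i}(x)-S_i$.
> 3. The upper endpoint is the $k$-th largest of the numbers $\hat q^{\rm upp}_{T_i}(x)+S_i$.

For the test mask $m$, put $w_t=\mathbb P(T_1=t)$ and $w_*=\max_tw_t$.

We speak of a *residual score* when the two regressors are $\hat\mu_t\mp c_t$ for constants $c_t$. These constants cancel in the algorithm. We then write $R_t=Y-\hat\mu_t(X_{\mathrm{obs}(t)})$.

**Averages of p-values.** Twice an average of p-values is a p-value (Rüschendorf, 1982; Meng, 1994). With weights $w_t$, the best factor is $\min(2,1/w_*)$ (Vovk and Wang, 2020). A factor two also appears for the jackknife+, where Barber et al. (2021) show that it is needed for a specially designed regressor. Our first example builds on these constructions. Our concern is the exact value at finite $n$, and whether natural data and predictors reach it.

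## 3 Warm-up: nested masking averages p-values

Let $B\sim\mathrm{Beta}(k,n+1-k)$, and define

$$h(v)=\mathbb P\big(\mathrm{Bin}(n,v)<k\big)=\mathbb P(B>v).$$

Note that $\int_0^1h=\mathbb EB=k/(n+1)\le\alpha$.

**Lemma 3.1.**

1. There are variables $P_t\in[0,1]$ with $\mathbb P(P_t\le v)\le v$ for all $v\ge 0$, such that $\operatorname{err}(m)\le\mathbb E\,h\big(\sum_tw_tP_t\big)$.
2. For a residual score, let $H_t(r)=\mathbb P(|R_t|\ge r)$ for $r\in\mathbb R$, and set
$$p^\pm=\sum_tw_tH_t(\pm R_t),\qquad G(v)=\mathbb P(p^+<v)+\mathbb P(p^-<v).$$
Then $\operatorname{err}(m)=\mathbb E[h(p^+)+h(p^-)]=\mathbb E\,G(B)$.

Now define

$$J(u)=u\,h(u/2)+\int_u^1h(v)\,dv,\qquad W_{n,k}=\max_{0\le u\le1}J(u).$$

The quantity $J(u)$ is the miscoverage when averaging moves all p-values below $u$ to $u/2$ and leaves the others unchanged.

**Proposition 3.2** (Improved guarantee). *For any score, $\operatorname{err}(m)\le\min\{W_{n,k},\,\alpha/w_*\}$. Moreover, $W_{n,1}=1/(n+1)$,*

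$$\frac k{n+1}<W_{n,k}<\frac{2k}{n+1}\quad\text{for }k\ge2,$$

*and $W_{n,k}\to2\alpha$ as $n\to\infty$.*

For $\alpha=0.1$, $W_{n,k}$ is about $0.137$ when $n=250$ and about $0.161$ when $n=1000$.

## 4 Challenge: the worst case is reached

### 4.1 Under the assumptions of the conjecture

**Theorem 4.1** (Exact worst case). *Fix any law of $M$ under which $X_1$ is never missing, and a mask $m$ of positive probability. Fix any law of $(X,Y)$ under which $X_1$ has no atoms and $Y$ is independent of $X$. Then Assumption 2 holds and, with suprema taken over residual scores:*

1. *if $w_*\le1/2$, then $\sup\operatorname{err}(m)=W_{n,k}$ for every $n$;*
2. *in all cases, $\sup\operatorname{err}(m)\to\alpha\min(2,1/w_*)$ as $n\to\infty$.*

For large $n$, the conjecture thus fails whenever $w_*<1$, that is, whenever CP-MDA-Nested differs from CP-MDA-Exact. When $w_*\le1/2$, it fails as soon as $\alpha(n+1)$ is an integer greater than one. With 20% of entries missing independently, $w_*\le1/2$ holds once the test point observes four covariates that can be missing.

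The example is i.i.d., so the obstacle is not the gap between exchangeability and independence. Its scores also have the same law under every mask, so assuming domination of the scores would not help.

The theorem gives the best distribution-free choice of rank: the largest $k'$ with $W_{n,k'}\le\alpha$. For $n=250$ and $\alpha=0.1$, rank 18 is valid, whereas the factor-two rule requires rank 12.

**Remark 4.2** (Assumption 2 is very restrictive). Suppose $Y$ has a continuous distribution function, with quantiles $q_a$. Taking $t'=(1,\dots,1)$ gives $\mathbb P(Y\le q_a\mid X_{\mathrm{obs}(t)})\ge a$ for $a\ge3/4$. The left side has mean $a$, so equality holds almost surely. The lower tail is similar. Thus the covariates carry no information on the tails of $Y$. To study informative covariates, we drop Assumption 2 from now on.

### 4.2 With Bayes-optimal quantile regressors

**Model 4.3** (Linear model with outliers). Fix $\gamma,\pi\in(0,1)$, $u\in[0,1]$ and $L>0$.

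- $X$ is Gaussian, with unit variances and all correlations equal to $\gamma$.
- Each covariate is missing independently with probability $\pi$.
- $Y=d^{-1/2}\sum_jX_j+\varepsilon$, where $\varepsilon$ is independent of $X$ and has law
$$(1-u)\,\mathcal N(0,L^2)+\tfrac u2\,\mathcal N(L^2,L^{-2})+\tfrac u2\,\mathcal N(-L^2,L^{-2}).$$

With $\gamma=0.8$ and $\pi=0.2$, the covariates and masks follow the synthetic design of Zaffran et al. (2023).

**Theorem 4.4** (Failure with oracle quantiles). *In Model 4.3, run CP-MDA-Nested with the true conditional quantiles. Let the proportion of missing entries in the test mask $m_d$ tend to $\lambda\in[0,1)$. Then*

$$\lim_{L\to\infty}\lim_{d\to\infty}\operatorname{err}(m_d)=u\,\mathbb E\,h\big(u\,\Phi(\kappa Z)\big)+\int_u^1h,\qquad \kappa=\sqrt{\frac{\lambda(1-\pi)}{2\pi+\lambda(1-\pi)}}, \tag{2}$$

*where $Z$ is standard Gaussian with distribution function $\Phi$. The marginal miscoverage satisfies (2) with $\lambda=\pi$.*

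This has three consequences.

- **Complete test points.** For $\lambda=0$, (2) equals $J(u)$. The supremum of the miscoverage over Model 4.3 is therefore exactly $W_{n,k}$, for every $n$.
- **Incomplete test points.** For $\lambda>0$, take $u=\alpha/\Phi(x)$ with $x>0$. As $n\to\infty$, (2) tends to $\alpha\,\Phi(x/\kappa)/\Phi(x)$, which exceeds $\alpha$ because $\kappa<1$.
- **Marginal coverage.** For $\pi=0.2$ we have $\kappa^2=2/7$, and $x=0.6$ gives a limiting marginal miscoverage above $1.19\,\alpha$.

In this model, outliers are ranked among themselves by the prediction error that the mask creates. This error changes with each calibration mask. An outlier therefore wins about half of its comparisons with other outliers. Nearly all outliers are then excluded, even when their frequency is close to $2\alpha$.

## 5 Recovering MCV with elliptical data

### 5.1 Guarantees in finite sample

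A residual score is *affine* if every $\hat\mu_t$ is affine. Linear imputation followed by linear regression is an example. It is *centred* if, in addition, every $R_t$ vanishes at the centre of symmetry of $(X,Y)$. In the Gaussian linear model, the true conditional quantiles give a centred affine score.

We call $(X,Y)$ *elliptical* if it is an invertible affine image of a rotation-invariant vector $\xi\in\mathbb R^{d+1}$ with no atom at zero. This includes nondegenerate Gaussian and multivariate Student laws.

**Theorem 5.1** (MCV of the unmodified algorithm). *The following hold for every $n$, every $d$, every law of $M$ and every mask $m$.*

1. *For elliptical data and a centred affine score, $\operatorname{err}(m)\le\alpha+2e^{-2n(1/2-\alpha)^2}$.*
2. *For nondegenerate Gaussian data, a centred affine score and $\alpha\le1/10$, $\operatorname{err}(m)\le\alpha$.*
3. *For nondegenerate Gaussian data, any affine score and $\alpha\le1/4$, $\operatorname{err}(m)\le\alpha+2e^{-2n(1/4-\alpha)^2}$.*

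The predictors need not be accurate. Restrictions on both the data and the score are nevertheless necessary: Theorem 4.1 applies to Gaussian data, and Theorem 4.4 uses a centred affine score.

### 5.2 Elliptical p-values can be averaged

Theorem 5.1 rests on the following inequality.

**Proposition 5.2.** *Let $\xi$ be rotation invariant in dimension at least three, with no atom at zero. Put $\bar F(r)=\mathbb P(\xi_1\ge r)$ and $H=\min(1,2\bar F)$. For any unit vectors $e_t$, any probability weights $w_t$ and any $v\in(0,1/2]$,*

$$\mathbb P\Big(\sum_tw_tH(\langle e_t,\xi\rangle)<v\Big)\le\frac v2,\qquad \mathbb P\Big(\sum_tw_t\bar F(\langle e_t,\xi\rangle)<v\Big)\le v.$$

The second inequality applies beyond missing data. At levels below $1/2$, a weighted mean of one-sided p-values from jointly Gaussian or Student statistics is a valid p-value, whatever their correlations.

The closest result we know is the tail bound of Székely and Bakirov (2003) for Gaussian quadratic forms. Combined with Jensen's inequality, it covers centred two-sided Gaussian p-values at levels up to $0.215$. Our argument is different, and it also handles heavy tails, biased predictors and finite calibration sets.

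## 6 Towards log-concave data

Independent covariates with uniform, Laplace or logistic laws are not elliptical. The next result covers them, when the noise is also symmetric and log-concave.

**Theorem 6.1.** *There is a universal constant $C$ with the following property. If $(X,Y)$ has a centrally symmetric log-concave density and the score is centred affine, then for every $n$, $d$, law of $M$ and mask $m$,*

$$\operatorname{err}(m)\le\alpha+C\alpha^{3/2}\sqrt{\log(e/\alpha)}.$$

Our constant is too large to be useful at $\alpha=0.1$. The result shows that, for such data, the ratio of miscoverage to $\alpha$ is at most $1+o(1)$ as $\alpha\to0$, uniformly in the dimension.

## 7 Conclusion and perspectives

For i.i.d. data, the worst-case miscoverage of CP-MDA-Nested is exactly $W_{n,k}$. Neither stochastic domination nor Bayes-optimal regression lowers it. With affine predictors, the geometry of the data distribution does.

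We leave three questions open: (1) whether the remainder in Theorem 6.1 can be removed; (2) whether part 2 of Theorem 5.1 extends to all $\alpha\le1/2$; (3) what the exact worst case is when the calibration masks are fixed rather than i.i.d.

## References

- Barber, R. F., Candès, E. J., Ramdas, A., and Tibshirani, R. J. (2021). Predictive inference with the jackknife+. *Ann. Statist.*, 49.
- Bobkov, S. G. (2010). Convex bodies and norms associated to convex measures. *Probab. Theory Related Fields*, 147.
- Dworczak, P. and Martini, G. (2019). The simple economics of optimal persuasion. *J. Polit. Econ.*, 127.
- Fan, J., Park, J., Vo, T. P. T., and Brunel, N. (2025). Mask-conditional conformal prediction: valid uncertainty for all missing data mechanisms. arXiv:2512.14221.
- Guédon, O. (1999). Kahane–Khinchine type inequalities for negative exponent. *Mathematika*, 46.
- Ledoux, M. (2001). *The Concentration of Measure Phenomenon*. AMS.
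- Lovász, L. and Simonovits, M. (1993). Random walks in a convex body and an improved volume algorithm. *Random Structures Algorithms*, 4.
- Meng, X.-L. (1994). Posterior predictive p-values. *Ann. Statist.*, 22.
- Meyer, M. and Reisner, S. (1991). A geometric property of the boundary of symmetric convex bodies and convexity of flotation surfaces. *Geom. Dedicata*, 37.
- Moayedikia, A. (2026). Conformal prediction with nested modality masks. arXiv:2612.02928.
- Romano, Y., Patterson, E., and Candès, E. J. (2019). Conformalized quantile regression. *NeurIPS*.
- Rüschendorf, L. (1982). Random variables with maximum sums. *Adv. Appl. Probab.*, 14.
- Székely, G. J. and Bakirov, N. K. (2003). Extremal probabilities for Gaussian quadratic forms. *Probab. Theory Related Fields*, 126.
- Vovk, V., Gammerman, A., and Shafer, G. (2005). *Algorithmic Learning in a Random World*. Springer.
- Vovk, V. and Wang, R. (2020). Combining p-values via averaging. *Biometrika*, 107.
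- Wang, B. and Wang, R. (2016). Joint mixability. *Math. Oper. Res.*, 41.
- Zaffran, M., Dieuleveut, A., Josse, J., and Romano, Y. (2023). Conformal prediction with missing values. *ICML*. arXiv:2306.02732.
- Zaffran, M., Josse, J., Romano, Y., and Dieuleveut, A. (2024). Predictive uncertainty quantification with missing covariates. arXiv:2405.15641.

# Appendices

Appendices A, B, C and D prove the results of Sections 3, 4, 5 and 6, respectively. We write $\phi$ for the standard Gaussian density and $\bar\Phi=1-\Phi$.

## A The distribution-free bound

**Proof of Lemma 3.1.** Let $(X,Y)$ be the test point. Its law is unaffected by conditioning on its mask.

The response exceeds the upper endpoint exactly when fewer than $k$ indices satisfy $S_i\ge Y-\hat q^{\rm upp}_{T_i}(X)$. The lower endpoint is symmetric. In either case, fewer than $k$ indices satisfy $S_i\ge s_{T_i}(X,Y)$.

Given $(X,Y)$, these last events are independent. Each has probability $\sum_tw_tP_t$, where

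$$P_t=\mathbb P\big(s_t(X^{(1)},Y^{(1)})\ge s_t(X,Y)\mid X,Y\big).$$

Since $P_t$ is the tail function of a variable evaluated at that variable, $\mathbb P(P_t\le v)\le v$. This proves part 1.

For a residual score, let $R_i'$ be the residual of calibration point $i$ under the mask $T_i$. The two ways of missing $Y$ are $\{N^+<k\}$ and $\{N^-<k\}$, where $N^\pm=\#\{i:|R_i'|\ge\pm R_{T_i}\}$. They are disjoint, because $N^++N^-\ge n\ge2k-1$. Given the test point, $N^\pm\sim\mathrm{Bin}(n,p^\pm)$. Part 2 follows, using $h(v)=\mathbb P(B>v)$. ∎

**Proof of Proposition 3.2.** Keeping only the heaviest mask in Lemma 3.1 gives $\operatorname{err}(m)\le\int_0^1h(w_*v)\,dv\le\alpha/w_*$.

For any convex nonincreasing $\tilde h\ge h$, Jensen's inequality gives

$$\operatorname{err}(m)\le\sum_tw_t\,\mathbb E\,\tilde h(P_t)\le\int_0^1\tilde h.$$

Such majorants are a standard tool for optimizing over the convex order (Dworczak and Martini, 2019). If $k=1$, then $h$ is convex. We take $\tilde h=h$, and Jensen's inequality also gives $J(u)\le J(0)=1/(n+1)$.

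Let $k\ge2$. Since $-h'(v)\propto v^{k-1}(1-v)^{n-k}$, the function $h$ is strictly concave on $[0,c]$ and strictly convex on $[c,1]$, where $c=(k-1)/(n-1)\le1/2$. Let $\ell_u$ be the tangent to $h$ at $u/2$. Then

$$J'(u)=\ell_u(u)-h(u).$$

This is positive on $(0,c]$ and negative on $[2c,1]$. Hence $W_{n,k}>J(0)=k/(n+1)$, and a maximizer $u$ lies in $(c,2c)$ and satisfies $\ell_u(u)=h(u)$.

The difference $\ell_u-h$ is nonnegative on $[0,c]$. On $[c,1]$ it is concave, positive at $c$ and zero at $u$. It is therefore nonnegative on $[0,u]$, with nonpositive derivative at $u$. So the function equal to $\ell_u$ on $[0,u]$ and to $h$ on $[u,1]$ is a convex nonincreasing majorant of $h$. Its integral is $J(u)=W_{n,k}$.

Finally, $u\,h(u/2)<2\int_0^{u/2}h$, so $W_{n,k}<2k/(n+1)$. For fixed $u<2\alpha$, the law of large numbers gives $h(u/2)\to1$. Thus $W_{n,k}\to2\alpha$. ∎

## B The two examples

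### B.1 Proof of Theorem 4.1

Assumption 2 holds with equality, since $Y$ is independent of $X$. The upper bounds come from Proposition 3.2. For the lower bounds, we couple uniform variables so that their weighted sum is as constant as possible (Rüschendorf, 1982; Wang and Wang, 2016).

Choose unit vectors $e_t\in\mathbb R^3$ with $|\sum_tw_te_t|=(2w_*-1)_+$. If $w_*\le1/2$, take the side directions of a closed polygon with side lengths $w_t$. Otherwise, point the heaviest vector opposite to all the others.

Since $X_1$ has no atoms, there are functions $U,\theta$ of $X_1$ that are independent and uniform on $[0,1]$ and on the unit sphere of $\mathbb R^3$, respectively. Fix $u\in[0,1]$ and define

$$U_t=\begin{cases}\frac u2\,(1+\langle e_t,\theta\rangle)&\text{if }U\le u,\\ U&\text{if }U>u.\end{cases}$$

By Archimedes' theorem, $\langle e_t,\theta\rangle$ is uniform on $[-1,1]$. Each $U_t$ is therefore uniform on $[0,1]$.

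Take $\hat\mu_t=-L(1-U_t)$, which depends only on the mask and the observed covariate $X_1$. Then $R_t=Y+L(1-U_t)$, so $H_t(R_t)\to U_t$ almost surely as $L\to\infty$. By Lemma 3.1 and dominated convergence,

$$\sup\operatorname{err}(m)\ge\mathbb E\,h\Big(\sum_tw_tU_t\Big)\ge u\,h\big(u\max\{\tfrac12,w_*\}\big)+\int_u^1h.$$

If $w_*\le1/2$, the right side is $J(u)$, which proves part 1. For any $u<\alpha\min(2,1/w_*)$, the first term tends to $u$ as $n\to\infty$, which proves part 2. ∎

### B.2 Proof of Theorem 4.4

We may assume that $X$ is centred. Let $V=d^{-1/2}\sum_jX_j$, $\hat\mu_t=\mathbb E[V\mid X_{\mathrm{obs}(t)}]$ and $D_t=V-\hat\mu_t$. The variable $R_t=\varepsilon+D_t$ is symmetric and independent of $X_{\mathrm{obs}(t)}$. The true quantiles thus define a residual score with these residuals.

*The limit in $d$.* Write $X_j=\sqrt\gamma\,\eta_0+\sqrt{1-\gamma}\,\eta_j$, with independent standard Gaussian $\eta_j$. Suppose $t$ leaves $o\ge1$ covariates visible. The conditional mean of a missing covariate is $c_o$ times the average of the visible ones, where $c_o=o\gamma/(1-\gamma+o\gamma)$. Hence

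$$D_t=\sqrt{\frac{1-\gamma}d}\,\sum_j\Big(t_j-(1-t_j)\,c_o\frac{d-o}o\Big)\eta_j+\sqrt{\frac\gamma d}\,(d-o)(1-c_o)\,\eta_0.$$

For $t=T_i$, the proportion of missing entries tends in probability to $\tilde\pi=\pi+\lambda(1-\pi)$. The coefficient of $\eta_0$ then tends to zero. The bracket equals $(t_j-\tilde\pi)/(1-\tilde\pi)$ up to an error that vanishes uniformly in $j$. The law of large numbers also gives

$$\frac1d\sum_j(T_{ij}-\tilde\pi)(T_{i'j}-\tilde\pi)\longrightarrow\begin{cases}\tilde\pi(1-\tilde\pi)&\text{if }i=i',\\ \lambda(1-\lambda)(1-\pi)^2&\text{if }i\ne i'.\end{cases}$$

Given the masks, the vector $(D_{T_i})_{i\le n}$ is Gaussian. Its variances tend to $\tau^2=(1-\gamma)\tilde\pi/(1-\tilde\pi)$, and its correlations tend to $\rho=\lambda(1-\pi)/\tilde\pi$. The test and calibration residuals therefore converge jointly in law to

$$R_i=\varepsilon+\tau\big(\sqrt\rho\,Z_0+\sqrt{1-\rho}\,Z_i\big),\qquad R_i'=\varepsilon_i+\tau Z_i',\qquad i\le n.$$

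Here the $\varepsilon_i$ are copies of $\varepsilon$, the $Z$ variables are standard Gaussian, and all are independent.

The comparisons between $|R_i'|$ and $\pm R_i$ have no ties in the limit. As in Lemma 3.1, and by symmetry,

$$\operatorname{err}(m_d)\to2\,\mathbb E\,h(p^+),\qquad p^+=\mathbb P\big(|R_1'|\ge R_1\mid\varepsilon,Z_0\big).$$

The same argument applies to a random test mask, whose proportion of missing entries tends to $\pi$.

*The limit in $L$.* Represent $\varepsilon$ as $L\zeta$ or $\pm L^2+\zeta/L$, according to its mixture component, with $\zeta$ standard Gaussian. There are three cases.

- With probability $u/2$, the test point is a positive outlier. In the limit only calibration outliers can exceed it, and $p^+\to u\,\bar\Phi\big(\sqrt{\rho/(2-\rho)}\,Z_0\big)$.
- With probability $(1-u)/2$, we have $\varepsilon=L\zeta>0$. Then $p^+\to u+2(1-u)\bar\Phi(\zeta)$, which is uniform on $[u,1]$ in this case.
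- Otherwise $p^+\to1$, and $h(1)=0$.

Since $\rho/(2-\rho)=\kappa^2$, dominated convergence gives (2). ∎

## C Elliptical data

### C.1 Two points of a large set are nearly antipodal

We use the Lévy–Schmidt isoperimetric inequality (Ledoux, 2001, Chapter 2). Among Borel subsets of a sphere with a given measure, caps minimize the measure of the geodesic neighbourhood of any given radius.

**Lemma C.1.** *If $z>0$ and $\mathbb P(\xi\in A)>\bar F(z)$, then $A$ contains points $x,y$ with $|x+y|<2z$.*

*Proof.* Condition on $|\xi|$. For some radius $r$, the trace $A_r$ of $A$ on the sphere of radius $r$ has larger measure than the cap $\{x_1\ge z\}$. If $r<z$, take $x=y\in A_r$.

Otherwise, the cap has angular radius $\pi/2-\arcsin(z/r)$. By isoperimetry, the open neighbourhoods of $A_r$ and $-A_r$ of angular radius $\arcsin(z/r)$ each cover more than half of the sphere. They therefore intersect. This gives $x,y\in A_r$ such that the angle between $x$ and $-y$ is less than $2\arcsin(z/r)$, which means $|x+y|<2z$. ∎

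**Lemma C.2.** *For real numbers with $r+r'\le2z$,*

$$\bar F(r)+\bar F(r')\ge\min\{1,2\bar F(z)\},\qquad H(r)+H(r')\ge\min\{1,2H(z)\}.$$

*Proof.* The vector $(\xi_1,\xi_2,\xi_3)$ is rotation invariant and almost surely nonzero. By Archimedes' theorem, $\xi_1$ is a scale mixture of centred uniform variables, so it has a symmetric unimodal density.

We have $1-\bar F(r)-\bar F(r')=\bar F(-r')-\bar F(r)$. This is nonpositive if $r+r'\le0$. Otherwise it is the mass of an interval of length at most $2z$, and so is at most $1-2\bar F(z)$. This proves the first inequality. The second follows from $H(r)+H(r')\ge\min\{1,2\bar F(r)+2\bar F(r')\}$. ∎

**Proof of Proposition 5.2.** Let $A=\{x:\sum_tw_tH(\langle e_t,x\rangle)<v\}$, and choose $z>0$ with $H(z)=v$. Suppose $\mathbb P(\xi\in A)>v/2=\bar F(z)$. Lemma C.1 gives $x,y\in A$ with $\langle e_t,x+y\rangle<2z$ for every $t$. By Lemma C.2,

$$2v>\sum_tw_t\big[H(\langle e_t,x\rangle)+H(\langle e_t,y\rangle)\big]\ge\min\{1,2v\}=2v,$$

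a contradiction. For the second inequality and $v<1/2$, repeat the argument with $\bar F$ in place of $H$ and $\bar F(z)=v$. The case $v=1/2$ follows by letting $v$ increase to $1/2$. ∎

### C.2 Proof of Theorem 5.1, part 1

Suppose $G(v)\le v$ on $(0,v_0]$, where $v_0\ge\alpha$. Since $G\le2$ and $k-1\le\alpha n$, Lemma 3.1 and Hoeffding's inequality give

$$\operatorname{err}(m)\le\mathbb EB+2h(v_0)\le\alpha+2e^{-2n(v_0-\alpha)^2}. \tag{3}$$

For a centred affine score, $R_t=\sigma_t\langle e_t,\xi\rangle$ with $\sigma_t>0$ and $|e_t|=1$. Thus $p^\pm=\sum_tw_tH(\pm\langle e_t,\xi\rangle)$, and Proposition 5.2 allows $v_0=1/2$. ∎

### C.3 Proof of Theorem 5.1, part 2

Now $\xi$ is standard Gaussian. The case $k=1$ follows from Proposition 3.2, so assume $k\ge2$. Then $N:=n+1\ge10k\ge20$.

Put $\bar e=\sum_tw_te_t$ and $\delta=1-|\bar e|\in[0,1]$. We show that the coverage gained at low levels outweighs the coverage lost at high levels, by comparing both with $\delta$.

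*Step 1: $G(v)\le v(1-\delta/3)$ for $v\le1/5$.* Let $H(z)=v$ and $g=2\phi(z)$, so that $z\ge1.28$ and $g\le0.36$. Set $z'=z+0.4\,\delta$, and suppose $\mathbb P(p^+<v)>\bar\Phi(z')$.

Lemma C.1 gives $x,y\in\{p^+<v\}$ with $|x+y|<2z'$. The numbers $r_t=\langle e_t,x+y\rangle/(2z')$ lie in $[-1,1]$ and satisfy $\sum_tw_tr_t\le1-\delta$. By Lemma C.2 and the convexity of $H$ on $[0,\infty)$,

$$v>\sum_tw_t\min\{\tfrac12,H(z'r_t)\}\ge\sum_tw_tf(r_t),\qquad f(r)=\min\{\tfrac12,\ v-g(z'r-z)\}.$$

The function $f$ is concave and nonincreasing. It satisfies $f(1)=v-0.4\,g\delta$ and $f(-1)\ge v+\min\{0.3,\,2gz\}\ge v+0.8\,g$. Bounding $f$ below by its chord gives

$$\sum_tw_tf(r_t)\ge(1-\tfrac\delta2)f(1)+\tfrac\delta2f(-1)\ge v,$$

a contradiction. Therefore

$$G(v)\le2\bar\Phi(z')\le ve^{-0.4\delta z}\le ve^{-\delta/2}\le v(1-\delta/3).$$

*Step 2: an integrated bound.* Let $P_t=H(\langle e_t,\xi\rangle)$, so that $\mathbb P(P_t<v)=v/2$ on $[0,1]$. Define

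$$\Psi(v)=\int_0^v\big(s-G(s)\big)\,ds=2\,\mathbb E\Big[\sum_tw_t(v-P_t)_+-(v-p^+)_+\Big].$$

Then $\Psi\ge0$ by Jensen's inequality, and $\Psi(0)=\Psi(1)=0$.

The function $H(r)=H(r_+)$ is $\sqrt{2/\pi}$-Lipschitz. By symmetry of $\xi$, we also have $\mathbb E(\langle e_t,\xi\rangle_+-\langle\bar e,\xi\rangle_+)^2\le|e_t-\bar e|^2/2$. Consequently,

$$\int_0^1\Psi=\mathbb E\sum_tw_t(P_t-p^+)^2\le\mathbb E\sum_tw_t\big(P_t-H(\langle\bar e,\xi\rangle)\big)^2\le\frac{1-|\bar e|^2}\pi\le\frac{2\delta}\pi.$$

*Step 3: comparison.* Let $b$ be the density of $B$, which decreases on $[1/5,1]$. Let $b_1$ be the continuous function that vanishes on $[0,1/5]$, is linear on $[1/5,1/2]$ and equals $b$ on $[1/2,1]$.

Then $b_1'\le\frac{10}3b(1/2)$. Moreover, $b-b_1$ is nonnegative and supported in $[0,1/2]$, where $G(v)\le v$. Integration by parts gives

$$\operatorname{err}(m)-\frac kN=\int_0^1(G(v)-v)(b-b_1)(v)\,dv+\int_0^1\Psi\,b_1'\le\frac\delta3\Big(\frac{20}\pi\,b(\tfrac12)-\int_0^{1/5}v\,b(v)\,dv\Big).$$

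A median of $\mathrm{Bin}(N,1/5)$ is at least $\lfloor N/5\rfloor\ge k+1$. Hence

$$\int_0^{1/5}v\,b(v)\,dv=\frac kN\,\mathbb P\big(\mathrm{Bin}(N,\tfrac15)\ge k+1\big)\ge\frac k{2N}.$$

Also $\binom nk\le9^k(10/9)^n\le1.4^N$, so $b(1/2)=4k\binom nk2^{-N}\le4k\,(0.7)^N$. The bracket is therefore nonpositive when $\frac{160}\pi N(0.7)^N\le1$. This holds at $N=20$, where the left side is below $0.82$, and thus for all $N\ge20$. ∎

### C.4 Proof of Theorem 5.1, part 3

Write $R_t=\sigma_t(\langle e_t,\xi\rangle+a_t)$, with $\xi$ standard Gaussian. Then

$$p^\pm=\sum_tw_tf_{\pm a_t}(\pm\langle e_t,\xi\rangle),\qquad f_a(r)=\min\{1,\bar\Phi(r)+\bar\Phi(r+2a)\}.$$

If $r+r'\le2z$, two applications of Lemma C.2 give $f_a(r)+f_a(r')\ge\min\{1,2\bar\Phi(z)+2\bar\Phi(z+2a)\}$. With Lemma C.1 we obtain, for either sign and any $z>0$,

$$\mathbb P(p^\pm<v)>\bar\Phi(z)\ \Longrightarrow\ \sum_tw_t\min\{\tfrac12,\bar\Phi(z)+\bar\Phi(z\pm2a_t)\}<v. \tag{4}$$

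Let $v\le1/4$, and suppose $G(v)>v$. Taking $\bar\Phi(z)=v$ in (4) shows that each probability $\mathbb P(p^\pm<v)$ is at most $v$. Both are therefore positive. We can then choose finite $z_\pm$ with

$$\bar\Phi(z_\pm)<\mathbb P(p^\pm<v),\qquad\bar\Phi(z_+)+\bar\Phi(z_-)=v.$$

Both exceed $z_0=\bar\Phi^{-1}(1/4)$. Define

$$\Delta_t=z_+-z_-+2a_t,\qquad\psi_z(\Delta)=\frac{\min\{\frac14,\ \bar\Phi(z+\Delta)-\bar\Phi(z)\}}{\phi(z)}.$$

Subtracting $v$ in (4) and using $1/2-v\ge1/4$ gives

$$\sum_tw_t\psi_{z_-}(\Delta_t)<0,\qquad\sum_tw_t\psi_{z_+}(-\Delta_t)<0. \tag{5}$$

Put $c=1/(4\phi(z_0))$, and let $z\ge z_0$ and $\Delta\ge0$.

- We have $\psi_z(\Delta)\ge-\min(\Delta,c)$. Indeed, $\phi$ decreases on $[z,\infty)$, and the decreasing Mills ratio satisfies $\bar\Phi(z)/\phi(z)\le c$.
- We have $\psi_z(-\Delta)\ge\min(\Delta,c)$. Indeed, $\bar\Phi(z-\Delta)-\bar\Phi(z)$ is at least $\Delta\phi(z)$ if $\Delta\le z$ and at least $1/4$ otherwise, while $1/(4\phi(z))\ge c$.

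Hence $\psi_{z_-}(\Delta)+\psi_{z_+}(-\Delta)\ge0$ for every real $\Delta$, contradicting (5). Thus (3) applies with $v_0=1/4$. ∎

## D Log-concave data

We use two published facts.

**(a)** If $\xi$ has an even log-concave density and $a\in(1/2,1)$, then the $a$-quantile of $\langle\theta,\xi\rangle$ is a norm as a function of $\theta$ (Meyer and Reisner, 1991; Bobkov, 2010).

**(b)** If a real variable $V$ has a log-concave density and $\mathbb P(|V|\le r)\ge\vartheta$, then $\mathbb P(|V|>sr)\le(1-\vartheta)^{(s+1)/2}$ for all $s\ge1$ (Lovász and Simonovits, 1993; Guédon, 1999).

**Proof of Theorem 6.1.** Each $R_t$ is a linear form in the centred data vector, and has an even log-concave density. Thus $H_t$ is log-concave on $\mathbb R$ and convex on $[0,\infty)$. Put $P_t=H_t(R_t)$, so that $\mathbb P(P_t<v)=v/2$ on $[0,1]$.

Let $K=(96\,v\log(1/v))^{-1/2}$. Take $v$ below a universal constant, so that $v\le1/e$, $K\ge4$ and $4Kv<1$. We prove that

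$$G(v)\le v(1+7/K). \tag{6}$$

Let $A=\{p^+<v\}$, so that $G(v)=2\,\mathbb P(A)$. We may assume $\mathbb P(A)\ge v/2$. Write $\nu=\mathbb P(\cdot\mid A)$.

*Step 1: discard a few masks.* We have $\sum_tw_t\mathbb E_\nu P_t<v$. The set $\mathcal T=\{t:\mathbb E_\nu P_t\le Kv\}$ therefore has weight at least $1-1/K$. A bar will denote an average over $\mathcal T$ with renormalized weights. On $A$, we have $\bar P\le v(1+2/K)$.

Choose a mask $t_0$ with $\mathbb E_\nu P_{t_0}<v$, and let $D=\{P_{t_0}<Kv\}$. This is a half-space, with $\mathbb P(D)=Kv/2$ and $\nu(D)\ge1-1/K$.

*Step 2: linearize.* Let $v'=v(1+3/K)\le2v$, and choose $q_t$ with $H_t(q_t)=v'$. Define

$$L_t=v'-|H_t'(q_t)|\,(R_t-q_t).$$

The convexity and log-concavity of $H_t$ give

$$\min(L_t,1)\le P_t\le v'\exp(L_t/v'-1). \tag{7}$$

Since $q_t$ is the $(1-v'/2)$-quantile of $R_t$, fact (a) gives $\mathbb P(\bar L<v')\le v'/2$.

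*Step 3: control the linearization error.* Fix $t\in\mathcal T$. Each of the events $D^c$, $\{P_t>4Kv\}$ and $\{P_t<v/4\}$ has $\nu$-probability at most $1/4$. Outside their union, (7) gives $|L_t|\le4Kv$. Hence

$$\mathbb P\big(|L_t|\le4Kv\mid D\big)\ge\frac{v/8}{Kv/2}=\frac1{4K}.$$

Conditioning on a half-space preserves log-concavity. By fact (b), for $x\ge1$,

$$\mathbb P(L_t>x\mid D)\le e^{-x/(32K^2v)}=v^{3x}.$$

Thus $E_t=(L_t-1)_+$ satisfies $\mathbb E[E_t\mid D]\le v^3$.

*Step 4: conclude.* By (7), $\bar L\le\bar P+\bar E$. On $A$, either $\bar L<v'$ or $\bar E\ge v/K$. Markov's inequality gives

$$(1-1/K)\,\mathbb P(A)\le\mathbb P(A\cap D)\le\frac{v'}2+\frac{K^2v^3}2\le\frac v2\Big(1+\frac4K\Big),$$

where we used $K^2v\le1$ and $v\le1/K$. Since $K\ge4$, this proves (6).

Because $G\le2$, it follows that $G(v)\le v+C_0f(v)$ on $(0,1]$, where $f(v)=v^{3/2}\sqrt{\log(e/v)}$ and $C_0$ is universal. The function $f$ increases and $f(v)/v^2$ decreases, so $f(B)\le f(\alpha)(1+B^2/\alpha^2)$. Finally, $\mathbb EB^2=\frac{k(k+1)}{(n+1)(n+2)}\le2\alpha^2$. Therefore

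$$\operatorname{err}(m)=\mathbb E\,G(B)\le\alpha+3C_0f(\alpha).\qquad∎$$
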